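# How Small Can the System Graph Be? Square-Root Bounds for Learning Relationship-Based Access Control Policies with Many Rules

Claude

*Autonomous unpublished manuscript*

A relationship-based access control (ReBAC) policy can be learned from a black-box system only if the system graph is rich enough to expose it. We ask how large such a graph must be. We consider policies of at most $k$ relationship patterns, each of length at most $N$, over a fixed set of $q\ge2$ labels. Paths may revisit entities, and any label may join any two entities. Spelling out the rules takes a graph of size $O(kN)$. We show that for $N^5\le k\le q^N$, the optimal worst-case size, counting both entities and relationships, is $(kN)^{1/2+o(1)}$. Such a graph can be built without knowing the policy. In the same range and for every fixed $\varepsilon>0$, a randomized polynomial-time learner that knows $k$ and $N$ grows a graph of size $O((kN)^{1/2+\varepsilon})$ and recovers the policy exactly from $O((kN)^{1+\varepsilon})$ access requests. It deletes nothing and uses no equivalence oracle. In contrast, when $N\ge(\log_2k+5)^2$, a graph chosen independently of the policy needs $\Omega(k/\log^2k)$ entities.

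Additional Key Words and Phrases: Relationship-based access control, black box, exact learning, conformance testing, group testing

## 1 INTRODUCTION

A ReBAC system permits a request when some path from the user to the resource spells a rule of its policy. An observer therefore sees the policy only through the system graph. A rule that matches no path is invisible, and so is a rule that always matches together with other rules. An auditor can remove these blind spots by creating accounts, resources, and relationships, but each of them has a cost.

Iyer and Masoumzadeh [9] showed how to learn a ReBAC policy from a black-box system. They take the system graph as given and assume that it has certain *input properties* relative to the unknown policy. In this article, we ask what this assumption costs. How small can a graph with the input properties be? Can a learner build such a graph without knowing the policy?

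The direct construction uses one path for each rule and an automaton for all other patterns. It has size $O(kN)$ and contains a copy of the policy. We show that, for policies with many rules, roughly the square root of this size is necessary and sufficient. The resulting graph is too small to store a typical policy. The information is carried instead by its access decisions, of which there are quadratically many.

Our contributions are as follows. After reviewing related work (Section 2), we define learners that grow the graph (Section 3). Throughout, the label set is fixed, paths may revisit entities, and no schema restricts the relationships. We design small subgraphs whose access decisions reveal hash values of suffixes of rules (Section 4), and we build a learner from them (Section 5). Up to a factor $N^\varepsilon$ and logarithmic factors, it uses a graph of size $\sqrt{kN}+N^3$ and makes $kN+N^3$ requests (Section 6). Finally, we prove lower bounds that match up to such factors when $k\ge N^5$. We also show that, unless the patterns are very short, a graph fixed in advance needs nearly $k$ entities (Section 7).

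## 2 BACKGROUND AND RELATED WORK

*Policy Learning and Mining.* The framework of [9] adapts Angluin's algorithm [1] to ReBAC and aims to reduce the number of requests on a given graph. Chakraborty and Sandhu [5] ask whether a given graph and set of authorizations admit any ReBAC policy. Neither work minimizes the graph.

*Characterizing Queries by Examples.* The closest results come from database theory. Bonifati et al. [3] construct characteristic graphs and samples for regular path queries. Ten Cate and Dalmau [12] construct uniquely characterizing examples for c-acyclic conjunctive queries and learn these queries from databases chosen by the learner. Both works, for their own query classes, obtain examples of size polynomial in the query. For ReBAC policies, we know of no earlier general bound below $O(kN)$ for $k\le q^{N/2}$. Nondeterministic automata for dense finite languages show a square-root saving in states, but not in transitions [8]. Our saving applies to sparse languages and to edges as well.

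*Techniques.* An access request is a group test [11] whose pool is the set of patterns joining two entities. The difficulty here is that all pools must come from one small graph. The decisions of each of our subgraphs form a Bloom filter [2]. Our collision bound adapts the coincidence-counting argument of Broder and Shamir [4], and we claim no novelty for it. Building long keys from pairs of shorter ones follows the doubling idea of Karp et al. [10].

## 3 CHARACTERISTIC GRAPHS: POLICY MODEL AND LEARNING COST

### 3.1 ReBAC Reference Model

Fix a set $L$ of $q\ge2$ labels, and let $N\ge2$ and $k\ge1$. A *pattern* is a nonempty word over $L$ of length at most $N$. A *policy* $\Phi$ is a set of patterns, called *rules*. We write $\sigma$ for the empty word and $z_{>i}$ for the word $z$ without its first $i$ letters.

A *system graph* is a directed graph with edges (relationships) labeled by $L$. Each vertex (entity) is either a user or a resource. The *size* of the graph is its number of entities plus its number of relationships. A pattern *applies* to the request $\langle u,r\rangle$ if it labels a path from user $u$ to resource $r$. As in [6, 7], paths may revisit entities. A request is permitted exactly when some rule applies to it.

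**Definition 1 (Characteristic Graph).** A system graph is *characteristic* for $\Phi$ if:

1. every rule applies to some request to which no other rule applies; and
2. every pattern outside $\Phi$ applies to some denied request.

The *input properties* of [9, Definition 5] are slightly weaker, since they waive (2) for patterns that apply to no request. We prove our upper bound for characteristic graphs and our lower bound for the input properties.

A characteristic graph is a complete conformance test. If a policy $\Psi$ with any number of rules makes the same decisions on it as $\Phi$, then (2) gives $\Psi\subseteq\Phi$, and (1) then gives $\Psi=\Phi$.

### 3.2 Learners That Grow the Graph

**Definition 2 (Learner).** A *learner* knows $L$, $N$, and a bound $k\ge|\Phi|$. Starting from the empty graph, it may add entities, add relationships, and submit access requests. It never removes anything. It *succeeds* if it outputs $\Phi$. It is *oblivious* if it completes its graph before its first request.

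We fix $0<\varepsilon\le1$ and use the parameters in Table 1. Implied constants depend only on $q$ and $\varepsilon$. The estimate for $D$ is the classical divisor bound.

**Table 1. Parameters**

| Notation | Meaning |
|---|---|
| $\Lambda$ | $\log_2(2kN)$ |
| $N'$ | Least power of two greater than $N$ |
| $K$ | Least power of two that is at least $N^\varepsilon$ |
| $D=O(N^\varepsilon)$ | Largest number of divisors of an integer in $[1,N]$ |
| $\theta$ | Load threshold, $\lceil\sqrt{kN}\rceil+N^3$ |
| $m$ | Range of a hash function, $32D\theta$ |
| $\rho$ | Hash functions per family, $\lceil c\Lambda\rceil$ for a large constant $c$ |

## 4 PROBES: READING HASH VALUES FROM ACCESS DECISIONS

The basic plan is to split the rules into lexicographic intervals of about $\theta$ rules each. Each interval gets its own user and a filter of size $O(N)$. All filters lead into a shared subgraph of size about $\theta$ that hashes the pattern. This suggests a total size of $kN/\theta+\theta$.

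Two obstacles remain. A union bound over all patterns would require about $N$ hash functions. Also, finding an endpoint of an interval by binary search would require about $N$ filters. We overcome both by working with suffixes of rules at several scales.

### 4.1 Hashing with Relationships

Choose independent uniform permutations $\pi_a$ of $\{1,\dots,m\}$, one for each $a\in L$, and view them as edges $v\xrightarrow{a}\pi_a(v)$. Let $h(x)$ be the point reached from $1$ by reading $x$. We call $h$ a *random hash function*.

**Lemma 1 (Collisions).** *For distinct words $x,y$ of length at most $N$, $\Pr[h(x)=h(y)]\le1/(16\theta)$.*

*Proof.* By symmetry, the probability equals the expected fraction of starting points from which $x$ and $y$ lead to the same point. Deleting a common prefix or suffix does not change this fraction. So we may assume that $x$ is nonempty, and that either $y$ is empty or the words differ both in their first letters and in their last letters.

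Walk along $x$ from $1$, and then along $y$ from $1$, revealing edges as needed. There are at most $2N$ steps. A step is *free* if it reveals a new edge. A free step is a *coincidence* if it lands on a point visited before. Given the past, a free step lands on any specified point with probability at most $p=1/(m-2N)$, and it is a coincidence with probability at most $2Np$. The revealed graph $\Gamma$ is connected, and its cycle rank is the number of coincidences.

Suppose that $h(x)=h(y)$. Following $x$ forward and then $y$ backward gives a closed walk that covers $\Gamma$ and never immediately retraces an edge, even cyclically. Hence every vertex of $\Gamma$ has degree at least two, and there is at least one coincidence.

*Exactly one coincidence.* Then $\Gamma$ is a cycle, and the closed walk goes around it a whole number of times. If $y$ is nonempty, the walk goes around once, because all forward steps precede all backward steps. The last step of $y$ is then free and lands on $h(x)$. If $y$ is empty, then for some divisor $t$ of $|x|$, step $t$ is free and lands on $1$. This case has probability at most $Dp$.

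*At least two coincidences.* We give each step a *target* that depends only on the past. The target of a step of $x$ is $1$. For step $t$ of $y$, start at $h(x)$ and follow edges labeled $y_{|y|},\dots,y_{t+1}$ backward for as long as they are already revealed. The point where this stops is the target.

We claim that some free step lands on its target. If $y$ has no free step, then $y$ is empty or its first edge was revealed by $x$. Either way, the walk of $x$ returns to $1$, and its first return is a free step. Otherwise, let step $t$ be the last free step of $y$, and let $e$ be the edge it reveals. After its last use of $e$, the walk of $y$ uses only edges revealed before step $t$. The backward trace follows these edges and stops at the head of $e$. This proves the claim.

Thus one free step lands on its target and a different step is a coincidence. This has probability at most $(2N)^2\cdot p\cdot2Np$.

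Since $m\ge32N^3$, we have $p\le16/(15m)$ and $8N^3p\le4/15$. The total probability is at most $(D+4/15)p\le2D/m=1/(16\theta)$. □

The learner draws two independent families $H_1$ and $H_2$, each of $\rho$ independent random hash functions. For each function $h$, it creates the $m$ points as resources, together with their edges. It also creates $m$ *output resources* $r(h,v)$, which have no outgoing edges.

We say that point $v$ of $h$ *announces* $r(h,v)$. Whenever we create an edge into a vertex that announces an output $r$, we also create an edge to $r$ with the same tail and label. A pattern therefore applies to $\langle u,r\rangle$ exactly when it leads from $u$ to a vertex that announces $r$.

### 4.2 Design of a Probe

The *levels* are $d=1,2,4,\dots,KN'$. Level $d$ has *stride* $s_d=\max(1,d/K)$ and suffix set
$$S_d=\{w_{>i}: w\in\Phi,\ 0\le i\le|w|,\ s_d\text{ divides }i\}.$$
The set $S_1$ contains all suffixes of rules, and $S_{2d}\subseteq S_d$. At the *top level* $d=KN'$, the stride exceeds $N$, so $S_d=\Phi$. Since $|S_d|\le k(N/s_d+1)\le4kN/s_d$, we have
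$$|S_d|\le4kN\qquad\text{and}\qquad d\,|S_d|\le4KkN.\tag{1}$$

Let $\Sigma=L\cup\{\bot\}$, where $\bot$ is a padding symbol, and order $\Sigma^d$ lexicographically. The elements of $\Sigma^d$ are the *keys* of level $d$. The key of a word $y$ consists of the first $d$ symbols of $y\bot\bot\cdots$. For an interval $I$ of keys, let $S_d(I)$ be the set of members of $S_d$ whose key lies in $I$. The *load* of $I$ is $|S_d(I)|$.

**Example 1 (Load).** The medical records policy of [9] is $\{o,to,ato\}$, where the letters stand for *owns*, *treats*, and *assists*. Here $S_2=\{\sigma,o,to,ato\}$. With $\bot<a<o<t$, the interval $I=[a\bot,o\bot]$ has $S_2(I)=\{ato,o\}$ and load $2$.

**Lemma 2 (Probe).** *Given a level $d$ and an interval $I$, one can add $O(d)$ entities, including a user $u_I$, and $O(d\rho)$ relationships with the following effect. For every $h\in H_1\cup H_2$, a pattern $z$ applies to $\langle u_I,r(h,v)\rangle$ if and only if, for some multiple $i$ of $s_d$ with $0\le i\le|z|$, the key of $z_{>i}$ lies in $I$ and $h(z_{>i})=v$. Requests of earlier users are unaffected.*

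*Proof.* Create a *node* for each word over $L$ of length less than $d$ that is a prefix of an endpoint of $I$. The node $\sigma$ is the user $u_I$. Place it on a new directed cycle of length $s_d$, each step of which carries every label. All other new entities are resources. A node $x$ whose key lies in $I$ announces $r(h,h(x))$ for every $h$.

Consider a node $x$ and a label $a$. If $xa$ is a node, add the edge $x\xrightarrow{a}xa$. Otherwise, $xa$ has length $d$ or is a prefix of neither endpoint. The keys beginning with $xa$ then lie either all inside $I$ or all outside it. If they lie inside, add an $a$-edge from $x$ to the point $h(xa)$ of every $h$.

A path from $u_I$ to an announcing vertex goes around the cycle some number of times and then reads the remaining word $y$. If $y$ is a node, the path ends there. If not, the path can be completed exactly when the key of $y$ lies in $I$, and its possible ends are the points $h(y)$. In both cases, the announced outputs are the resources $r(h,h(y))$ if the key of $y$ lies in $I$, and there are none otherwise.

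There are at most $2d$ nodes and $s_d\le d$, which gives the counts. Every new edge leaves a new entity, so earlier users gain no paths. □

To *probe* $I$, the learner adds this subgraph and submits the $2\rho m$ requests from $u_I$ to the outputs. By Lemma 2, the decisions reveal the set $h(S_d(I))$ for every $h$.

## 5 LEARNER: GROWING THE GRAPH AND RECOVERING THE RULES

### 5.1 Growing the Graph

An interval is *crowded* if $|h(S_d(I))|>\theta/2$ for some $h\in H_1$. At each level, the learner builds a partition $\Pi_d$ of the keys into probed intervals. It cuts only between *cells*, which it derives from the previous level.

The cells of level $1$ are the single keys. The cells of level $2d$ are:

- $I\cdot\Sigma^d$, for each $I\in\Pi_d$ that is not a single key; and
- $b\cdot I$, for each single key $\{b\}\in\Pi_d$ and each $I\in\Pi_d$.

These cells are intervals that partition $\Sigma^{2d}$, and there are at most $|\Pi_d|^2$ of them.

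**ALGORITHM 1: Growing the Graph**

For each level $d$ in increasing order, process $I=\Sigma^d$ as follows.

1. Probe $I$.
2. If $I$ is a single cell or is not crowded, put it in $\Pi_d$.
3. Otherwise, split its list of cells into two consecutive halves, as evenly as possible, and process both halves.

### 5.2 Recovering the Rules

Let $B_d=\{b\in L^d:\{b\}\in\Pi_d\}$. A word is *testable* at level $d$ if it does not begin with a member of $B_d$. In particular, every word shorter than $d$ is testable.

A word $y$ *passes* at level $d$ if it is testable there and $\langle u_I,r(h,h(y))\rangle$ is permitted for all $h\in H_2$, where $I\in\Pi_d$ contains the key of $y$. Every testable member of $S_d$ passes.

Let $P$ consist of $\sigma$ and all prefixes of words in $\bigcup_dB_d$, and let
$$F=L\cdot P^{\lfloor1/\varepsilon\rfloor}.$$
The learner rebuilds the rules from right to left, in pieces taken from $F$. This needs no further requests.

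**ALGORITHM 2: Recovering the Rules**

1. Set $T=\{\sigma\}$.
2. While some $y\in(F\cdot T)\setminus T$ of length at most $N$ passes at some level, add $y$ to $T$.
3. Output the members of $T$ that pass at the top level.

## 6 FORMAL ANALYSIS OF THE LEARNER

We first bound the number of probes and the loads of the intervals. We then show that the pieces in $F$ suffice to cross any pattern. Together, these facts give correctness and the cost bounds.

### 6.1 Analysis of the Partitions

**Lemma 3 (Number of Probes).** *Algorithm 1 makes $O(1+\Lambda|S_d|/\theta)$ probes at level $d$.*

*Proof.* Suppose the level has $c_d$ cells. Splitting occurs at no more than $\lceil\log_2c_d\rceil$ depths of the recursion. Intervals at the same depth are disjoint, and a crowded interval has load greater than $\theta/2$. So the number of probes is at most
$$1+4\lceil\log_2c_d\rceil\,|S_d|/\theta .$$
The trivial bounds $c_d\le(q+1)^d$ and $d\le4N^2$ now show that every $|\Pi_d|$ is polynomial in $k$ and $N$. Since $c_1=q+1$ and $c_{2d}\le|\Pi_d|^2$, it follows that $\log c_d=O(\Lambda)$. □

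**Lemma 4 (Loads).** *With probability at least $1-1/(4kN)$ over $H_1$, every interval of every $\Pi_d$ is a single key or has load at most $\theta$.*

*Proof.* Sort each $S_d$ by key, breaking ties in a fixed way. An interval of load greater than $\theta$ contains the keys of a run of $\theta+1$ consecutive members. By (1), there are $O(kN\Lambda)$ such runs over all levels.

Fix a run and a function $h\in H_1$. By Lemma 1, the expected number of members that collide with another member is at most $(\theta+1)/16$. With probability at least $1/2$, at most half of them do, and the run then has more than $\theta/2$ hash values. Hence, except with probability $O(kN\Lambda)2^{-\rho}\le1/(4kN)$, every interval of load greater than $\theta$ is crowded.

Assume this event. An interval of $\Pi_d$ that is not crowded has load at most $\theta$, and every other interval of $\Pi_d$ is a cell. It thus suffices to prove the claim for cells, which we do by induction on the level. The cells of level $1$ are single keys. Consider a cell of level $2d$.

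- A cell $I\cdot\Sigma^d$ has load at most $|S_d(I)|\le\theta$, because $S_{2d}\subseteq S_d$.
- A cell $b\cdot I$ is a single key if $I$ is, and it has load at most $1$ if $b$ contains $\bot$.
- In the remaining case, every member of $S_{2d}(b\cdot I)$ has the form $by$ with $y\in S_d(I)$, because $s_d$ divides both $s_{2d}$ and $d$. The load is again at most $\theta$. □

### 6.2 Checkpoints

Let $\lambda(0)=N'$. For $1\le i\le N$, let $\lambda(i)$ be the largest power of two dividing $i$. Then $K\lambda(i)$ is a level, and its stride $\lambda(i)$ divides $i$.

**Definition 3 (Checkpoint).** A position $i\in\{0,\dots,|z|\}$ is a *checkpoint* of a pattern $z$ if $z_{>i}$ is testable at level $K\lambda(i)$.

The positions $0$ and $|z|$ are always checkpoints. The next lemma holds for all patterns, whether or not they are rules. It is the reason that logarithmically many hash functions can refute exponentially many patterns.

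**Lemma 5 (Reaching a Checkpoint).** *For every pattern $z$ and position $i<|z|$, there is a checkpoint $j>i$ with $z_{>i}\in F\cdot z_{>j}$.*

*Proof.* Put $j_0=i+1$. If $j_t$ is not a checkpoint, then $z_{>j_t}$ begins with a word $b\in B_d$, where $d=K\lambda(j_t)$. Let $j_{t+1}$ be the least multiple of $d$ greater than $j_t$. Then $j_{t+1}\le j_t+d\le|z|$. The letters of $z$ in positions $j_t+1,\dots,j_{t+1}$ form a prefix of $b$, and hence a word in $P$.

Moreover, $\lambda(j_{t+1})\ge K\lambda(j_t)$. So whenever $j_t$ is defined, $K^t\le\lambda(j_t)\le N$, which gives $t\le1/\varepsilon$. The process therefore reaches a checkpoint after one letter and at most $\lfloor1/\varepsilon\rfloor$ words of $P$. □

### 6.3 Correctness and Cost

**Theorem 1 (Learning on a Small Graph).** *Fix $L$ and $0<\varepsilon\le1$. On every policy $\Phi$ with at most $k$ rules, the learner builds a graph of size*
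$$O\big(\Lambda^3N^\varepsilon(\sqrt{kN}+N^3)\big)$$
*and submits $O\big(\Lambda^3N^\varepsilon(kN+N^3)\big)$ requests. With probability at least $1-1/(2kN)$, the graph is characteristic for $\Phi$ and the learner outputs $\Phi$ in time polynomial in $k$ and $N$.*

*Proof.* *Cost.* The hash functions contribute size $O(\rho m)=O(\Lambda N^\varepsilon\theta)$. There are $O(\Lambda)$ levels. By Lemmas 2 and 3 and by (1), the probes contribute
$$\sum_dO\big(d\rho\,(1+\Lambda|S_d|/\theta)\big)=O\big(\Lambda KN+\Lambda^3KkN/\theta\big)=O(\Lambda^3N^\varepsilon\theta).$$
There are $O(\Lambda+\Lambda^2kN/\theta)$ probes, each with $O(\Lambda N^\varepsilon\theta)$ requests. This gives the bound on requests.

*Isolating the candidates.* Fix $H_1$ so that the conclusion of Lemma 4 holds. This fixes the partitions and $F$, while $H_2$ remains random. Let $S=S_1\cup\{\sigma\}$. Call a word a *candidate* if it lies in $\{\sigma\}\cup F\cdot S$ and has length at most $N$. By Lemma 3, $|F|$ and the number of candidates are at most $(2kN)^{O(1)}$. Every rule is a candidate, since $L\subseteq F$.

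Let $y$ be a candidate that is testable at level $d$, and let $I\in\Pi_d$ contain its key. If $I$ is a single key, then that key contains $\bot$, so $I$ has load at most $1$. In all cases, $I$ has load at most $\theta$. By Lemma 1, except with probability $16^{-\rho}$,
$$h(y)\notin h\big(S_d(I)\setminus\{y\}\big)\quad\text{for some }h\in H_2.\tag{2}$$
For a large enough constant in $\rho$, (2) holds for all such $y$ and $d$ with probability at least $1-1/(4kN)$. Assume that it does. Then
$$\text{a candidate that passes at level }d\text{ belongs to }S_d.\tag{3}$$

*Recovering the policy.* By (3) and induction, every word put in $T$ is a candidate and lies in $S$. Hence Algorithm 2 runs in polynomial time. By (3) at the top level, it outputs only rules.

Conversely, let $w$ be a rule. We show by downward induction that $w_{>i}$ belongs to the final set $T$ for every checkpoint $i$ of $w$. This is clear for $i=|w|$. For $i<|w|$, Lemma 5 and the induction hypothesis give $w_{>i}\in F\cdot T$. This word is a testable member of $S_{K\lambda(i)}$, so it passes and belongs to $T$. Taking $i=0$ shows that $w$ is output.

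*The graph is characteristic.* Apply (2) to a rule $w$ at the top level. The stride there exceeds $N$, so only $i=0$ is possible in Lemma 2. Thus $w$ is the only rule that applies to $\langle u_I,r(h,h(w))\rangle$.

Now let $z\notin\Phi$ be a pattern. Let $i$ be its largest checkpoint with $z_{>i}\notin S_{K\lambda(i)}$. Such a checkpoint exists, because $0$ is one. Put $y=z_{>i}$. Either $y=\sigma$, or Lemma 5 and the maximality of $i$ give $y\in F\cdot S$. So $y$ is a candidate.

By (3), $y$ does not pass at level $K\lambda(i)$, although it is testable there. Hence some request $\langle u_I,r(h,h(y))\rangle$ is denied, where $I$ contains the key of $y$. The stride of this level divides $i$, so $z$ applies to this request by Lemma 2. □

If $\Phi$ is known, running the learner against a simulation of $\Phi$ produces, with the same probability, a complete conformance test of the stated size.

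## 7 LOWER BOUNDS

### 7.1 Optimality of the Square Root

**Theorem 2 (Necessary Size).** *Let $k\le q^N$.*

1. *Some policy with at most $k$ rules needs $\Omega(\sqrt{kN/\Lambda})$ entities in every graph that has the input properties. If $k\le q^{N/2}$, then all but a $q^{-kN/4}$ fraction of the $k$-element subsets of $L^N$ need $\Omega(\sqrt{kN})$ entities.*
2. *A learner that succeeds with probability at least $2/3$ on every policy with at most $k$ rules needs, in the worst case, $\Omega(\sqrt{kN}/\Lambda)$ entities and $\Omega(kN/\Lambda)$ requests.*

*Proof.* Let $X$ be the number of policies with at most $k$ rules. If $k\le q^{N/2}$, then $X\ge\binom{q^N}{k}\ge q^{kN/2}$. Otherwise, $X\ge2^k$ and $N<2\Lambda$. In both cases, $\log X=\Omega(kN/\Lambda)$.

*Part 1.* Under the input properties, the rules are exactly the patterns that apply to some request and to no denied request. The graph and its decisions therefore determine the policy. After padding with isolated entities, graphs with at most $n$ entities serve at most $2^{n+(q+1)n^2}$ policies. Comparing this number with $X$, and with $q^{kN/4}$, gives the two claims.

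*Part 2.* Fix the learner's coins so that it succeeds on at least $2X/3$ policies. With at most $Q$ requests, it has at most $2^Q$ outputs. This gives the bound on requests.

Suppose that it creates at most $n$ entities, numbered in order of creation, and that it adds relationships one at a time. A permitted request stays permitted. For each ordered pair of entities, record the number of relationships present when that pair first becomes a permitted request, or record that it never does. This table determines every decision the learner receives, and hence its output. There are at most $(qn^2+1)^{n^2}$ tables. So $n^2\log(qn^2+1)=\Omega(kN/\Lambda)$, which gives $n=\Omega(\sqrt{kN}/\Lambda)$. □

Since $\varepsilon$ in Theorem 1 is arbitrary, the two theorems answer our question.

**Corollary 1 (Optimal Size).** *Let $k\to\infty$ with $N^5\le k\le q^N$. In the worst case over policies with at most $k$ rules, the smallest graph with the input properties has size $(kN)^{1/2+o(1)}$. The same holds for the smallest characteristic graph.*

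### 7.2 Graphs Fixed in Advance

Our learner uses earlier decisions to shape the graph. The next theorem shows that this is essential, even with randomization and unlimited requests.

**Theorem 3 (Oblivious Learners).** *Let $k\ge2$ and $N\ge(\log_2k+5)^2$. An oblivious learner that succeeds with probability at least $2/3$ on every policy with at most $k$ rules needs $\Omega(k/\log^2k)$ entities.*

*Proof.* Suppose that the learner uses at most $n$ entities. Put $b=\lceil\log_2(16k)\rceil$ and $M=\lceil2n\ln(16n^2)\rceil$. If $n\le c'k/\log^2k$ for a small enough constant $c'$, then $bM<k$. We show that the learner then fails too often on a random policy. Fix its coins, and hence its graph.

Choose independent uniform words $w_1,\dots,w_b,x_1,\dots,x_M\in L^b$. Let $w=w_1\cdots w_b$, which has length $b^2\le N$. Let $\Phi$ consist of all words obtained from $w$ by replacing one block $w_t$ with one word $x_j$. Both $\Phi$ and $\Phi\cup\{w\}$ have at most $k$ rules.

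Call an ordered pair of entities *rare* if less than a $1/(2n)$ fraction of the words in $L^b$ label a path from the first to the second. Each of the following events has probability at most $1/16$.

- There are entities $v_0,\dots,v_b$ such that every pair $(v_{t-1},v_t)$ is rare and is joined by $w_t$. The probability is at most $n^{b+1}(2n)^{-b}=n2^{-b}$.
- Some pair that is not rare is joined by no $x_j$. The probability is at most $n^2e^{-M/(2n)}$.
- Some $x_j$ equals some $w_t$. The probability is at most $bMq^{-b}$.

Suppose that none of them occurs. Then $w\notin\Phi$. On every path labeled $w$, some block joins a pair that is not rare, and this block can be replaced by some $x_j$. Hence every request to which $w$ applies is already permitted by $\Phi$. The distinct policies $\Phi$ and $\Phi\cup\{w\}$ thus make identical decisions.

Let a fair coin choose which of the two policies is enforced. The learner succeeds with probability at most $3/16+13/32<2/3$. This holds for every choice of its coins, which is a contradiction. □

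For example, when $(\log_2k+5)^2\le N\le k^{o(1)}$, a graph that is independent of the policy needs $k^{1-o(1)}$ entities. A graph grown during learning needs only $k^{1/2+o(1)}$ entities and relationships.

## 8 CONCLUSION

We studied how large a system graph must be to reveal a ReBAC policy. For $N^5\le k\le q^N$, the answer is $(kN)^{1/2+o(1)}$. An efficient learner comes within a factor $(kN)^\varepsilon$ of this size without knowing the policy, so prior knowledge of the rules saves almost nothing. The ability to extend the graph during learning, on the other hand, can save a nearly quadratic amount.

The results are asymptotic, and we have not evaluated the construction experimentally. For $k<N^5$, our bounds do not match in general; the additive $N^3$ term comes from Lemma 1. The construction also relies on paths that revisit entities and on unrestricted relationships. The optimal size under simple-path semantics, or under a schema that constrains relationships, remains open.
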